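\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering}
\subsectionfont{\centering}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\square$}

\title{Asymptotic Identifiability of Multidimensional Nonparametric Item Response Models:\\ Exact Design Condition and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

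\begin{document}
\maketitle

\begin{abstract}
Nonparametric item response models describe test data without prescribing a form for the response functions. \citet{douglas} and \citet{he} proved that these functions are asymptotically identifiable in long tests, provided that the model is unidimensional, monotone, and locally independent. Many assessments, however, measure several traits. We show that with any fixed number of independent traits, asymptotic identifiability holds if and only if no two traits are measured by exactly the same subtests. The result allows non-monotone items and weak local dependence, and it contains the theorem of \citet{he}. For locally independent Lipschitz models with $n$ items, and with no monotonicity assumption, we further prove that two equivalent models differ, up to reversing traits, by at most $C/n$ times the Lipschitz constant of their difference. This gives the optimal rate $n^{-s}$ under smoothness $s\geq1$ in every dimension, and exact identifiability of spline models with up to $cn$ knots per trait.
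\end{abstract}

\section{Introduction}

Item response theory (IRT) explains the responses to a test through latent traits and item response functions (IRFs). In nonparametric IRT the shapes of the IRFs are left open, so that they can be learned from data and compared with a parametric fit. Such a comparison is informative only if the distribution of the responses determines the IRFs, at least approximately.

\citet{douglas} showed that it does so when the number of items $n$ tends to infinity, and gave an upper bound on the rate. \citet{he} obtained uniform convergence for a larger class, in which derivatives are controlled only on compact sets and the asymptotes may differ from 0 and 1. Both papers assume a single trait, increasing IRFs, and local independence. Both condition on the rest score, which locates the trait to within $n^{-\eta}$ for $\eta<1/2$.

For several traits, the long-test results that we know of assume that each IRF depends on a linear combination of the traits. \citet{peress} studied such compensatory models with unknown links. For a known link, \citet{chen} showed that a factor is structurally identifiable exactly when it is the only factor shared by all the item types that measure it; see also \citet{cuia} on block designs. For a known analytic link and an unknown latent distribution, \citet{cuib} bounded the ambiguity of the item parameters by $C\exp\{-c(\log n)^2\}$. They also observed that the reduction to a uniform trait used by \citet{douglas} and \citet{he} does not carry over to several dimensions.

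This paper treats multidimensional models with fully nonparametric IRFs. Let $Y_1,\ldots,Y_n$ be binary responses, let $\Theta$ be uniform on $\Omega=(0,1)^d$, and write $P_i(\theta)=\PP(Y_i=1\mid\Theta=\theta)$. Under local independence, the manifest distribution is described by
\begin{equation}\label{eq:manifest}
\PP(Y_i=1\text{ for all }i\in I)=\int_\Omega\prod_{i\in I}P_i(\theta)\,\md\theta,\qquad I\subseteq\{1,\ldots,n\}.
\end{equation}
These integrals are unchanged when every $P_i$ is replaced by $P_i\circ T$ for a volume-preserving map $T$. When $d=1$, the only such homeomorphisms are the identity and $\theta\mapsto1-\theta$. When $d\geq2$, they form an infinite-dimensional family, and monotonicity does not rule them out. Identification must therefore come from the test design.

We make two contributions. First, we characterize the designs that yield asymptotic identifiability, under conditions that are weaker than those of \citet{he} even when $d=1$. Second, for Lipschitz models that need not be monotone, we prove that any two models with the same manifest distribution satisfy
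\[
\max_i\sup_\theta|P_i(\theta)-P_i^*(\theta)|\leq\frac Cn\max_i\Lip(P_i-P_i^*)
\]
after the directions of some traits are reversed. Here $\Lip$ denotes the Lipschitz constant. The factor $1/n$ is optimal, and its order does not depend on $d$.

Section \ref{sec:setup} gives the conditions and examples. Section \ref{sec:results} states and proves the results, and Section \ref{sec:disc} discusses their scope. The appendix contains the lemmas and the remaining proofs.

\section{Set-up}\label{sec:setup}

We use the triangular framework of \citet{douglas}. For each sufficiently large $n$, a model is a joint distribution of $\Theta\in\Omega$ and $\boldsymbol Y_n=(Y_{n,1},\ldots,Y_{n,n})$. Its IRFs are $P_{n,1},\ldots,P_{n,n}$, their average is $\bar P_n$, and the manifest distribution $\mathcal F_n$ is the law of $\boldsymbol Y_n$. Tests of different lengths may be unrelated. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm on $\R^n$, and $\theta_S=(\theta_k)_{k\in S}$.

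A \emph{design} is a fixed family $\cS$ of nonempty sets with union $\{1,\ldots,d\}$. To each $S\in\cS$ corresponds a \emph{subtest} $I_{n,S}\subseteq\{1,\ldots,n\}$ whose IRFs depend on $\theta$ only through $\theta_S$. Subtests may overlap and need not cover the test. Whenever two models are compared, they share the design and the subtests.

We call $\cS$ \emph{distinguishing} if, for any two traits $j\neq k$, some $S\in\cS$ contains exactly one of them. Equivalently, the subtest-by-trait incidence matrix has distinct columns. Define
\[
A_k=\bigcap_{S\in\cS:\,k\in S}S,\qquad A_k^-=A_k\setminus\{k\},\qquad V_k=\bigcup_{S\in\cS:\,k\notin S}S.
\]
If $\cS$ is distinguishing and $j\in A_k^-$, then every set containing $k$ contains $j$, and some set contains $j$ but not $k$. Hence
\begin{equation}\label{eq:order}
j\in A_k^-\quad\Longrightarrow\quad j\in V_k\ \text{ and }\ A_j\subseteq A_k^-.
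\end{equation}

The condition of \citet{chen}, who allow the traits to be dependent, is $A_k=\{k\}$. Being distinguishing is weaker than requiring this for all $k$. Besides simple structure and bifactor designs with at least two groups, it allows the nested design $\{1\},\{1,2\},\ldots,\{1,\ldots,d\}$. By coding the traits in binary, it can also be met with the full set and only $\lceil\log_2d\rceil$ further sets.

\subsection{Conditions}

\begin{condition}\label{c:ei}
$n^{-2}\sum_{i,i'=1}^n\E|\operatorname{Cov}(Y_{n,i},Y_{n,i'}\mid\Theta)|\to0$.
\end{condition}

\begin{condition}\label{c:unif}
$\Theta$ is uniformly distributed on $\Omega=(0,1)^d$.
\end{condition}

Condition \ref{c:ei} is a version of the essential independence of \citet{stout}. It holds under local independence, and also for conditionally independent testlets of maximal size $o(n)$. Condition \ref{c:unif} covers independent traits with any continuous distributions, since each trait can be replaced by its percentile rank. Some correlated traits are treated in Remark \ref{rm:corr}.

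\begin{condition}\label{c:sep}
The family of all $P_{n,i}$ is equicontinuous at each point of $\Omega$. For every $S\in\cS$ and all $\theta,\theta'\in\Omega$ with $\theta_S\neq\theta'_S$,
\[
\liminf_{n\to\infty}\frac1n\sum_{i\in I_{n,S}}|P_{n,i}(\theta)-P_{n,i}(\theta')|>0.
\]
\end{condition}

\begin{condition}\label{c:mono}
If $\theta'\in\Omega$ is obtained from $\theta\in\Omega$ by strictly increasing one coordinate, then $\liminf_{n\to\infty}\{\bar P_n(\theta')-\bar P_n(\theta)\}>0$.
\end{condition}

Condition \ref{c:sep} says that each subtest does measure the traits assigned to it. Condition \ref{c:mono} orients the traits through the expected total score. Individual IRFs may be flat, non-monotone, or nowhere differentiable.

The class of \citet{he} has $d=1$, $\cS=\{\{1\}\}$, and the whole test as its only subtest. It assumes local independence and derivatives that lie between two positive constants on each compact interval, so Conditions \ref{c:ei}--\ref{c:mono} hold. It also assumes that the IRFs approach their asymptotes uniformly in $(n,i)$, which makes them uniformly equicontinuous on $(0,1)$.

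For the rates we drop Condition \ref{c:mono} and use a quantitative form of Conditions \ref{c:ei} and \ref{c:sep}.

\begin{condition}\label{c:lip}
The responses are independent given $\Theta$. There are constants $m,M>0$ and an integer $r$, not depending on $n$, such that every $P_{n,i}$ is $M$-Lipschitz and the following holds. For each $S\in\cS$ there are weights $w_{n,i,S}\in\R^r$ with $|w_{n,i,S}|\leq1$ and
\[
\Bigl|\frac1n\sum_{i\in I_{n,S}}w_{n,i,S}\{P_{n,i}(\theta)-P_{n,i}(\theta')\}\Bigr|\geq m|\theta_S-\theta'_S|,\qquad\theta,\theta'\in\Omega.
\]
\end{condition}

Thus the expectations of $r$ weighted scores on the subtest determine $\theta_S$ in a stable way. Different models may use different weights. When $d=1$ and all slopes lie in $[m,M]$, as in \citet{douglas}, unit weights suffice.

\subsection{Examples}

In both examples the responses are locally independent, Condition \ref{c:unif} holds, and $g:\R\to(0,1)$ has a continuous positive derivative.

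\paragraph{Example 1. Compensatory Models.} Let the traits have a continuous, strictly increasing quantile function $F^{-1}$, and put $\lambda(\theta)=(F^{-1}(\theta_k))_{k\leq d}$. For $0\leq c_{n,i}<c'_{n,i}\leq1$, let
\[
P_{n,i}(\theta)=c_{n,i}+(c'_{n,i}-c_{n,i})\,g\{a_{n,i}\cdot\lambda(\theta)-b_{n,i}\},
\]
where $a_{n,i}$ vanishes outside $S$ when $i\in I_{n,S}$. With normal traits, this includes the multidimensional normal ogive and four-parameter logistic models.

\begin{proposition}\label{p:comp}
Suppose that, for a constant $C_0$, we have $|a_{n,i}|,|b_{n,i}|\leq C_0$, $c'_{n,i}-c_{n,i}\geq1/C_0$, and $n^{-1}\sum_{i\in I_{n,S}}(a_{n,i}\cdot x)^2\geq|x_S|^2/C_0$ for all $x\in\R^d$ and $S\in\cS$.
\begin{itemize}
\item[(i)] Condition \ref{c:sep} holds. So does Condition \ref{c:mono} if the loadings are nonnegative.
\item[(ii)] If $F^{-1}$ is bi-Lipschitz, as for a normal distribution truncated to a bounded interval, then Condition \ref{c:lip} holds.
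\end{itemize}
\end{proposition}

\paragraph{Example 2. Ideal Point Models.} In attitude measurement, endorsement is often most likely when the respondent is close to the item. Let the subtests partition the test, and let
\[
P_{n,i}(\theta)=g(b_{n,i}-|\theta_S-z_{n,i}|^2),\qquad i\in I_{n,S}.
\]
Neither these IRFs nor their average need be monotone.

\begin{proposition}\label{p:ideal}
Suppose that $|b_{n,i}|,|z_{n,i}|\leq C_0$ and $n^{-1}\sum_{i\in I_{n,S}}(x\cdot z_{n,i}-t)^2\geq|x|^2/C_0$ for all $S\in\cS$, $x\in\R^S$, and $t\in\R$. Then Condition \ref{c:lip} holds.
\end{proposition}

\section{Results}\label{sec:results}

\begin{theorem}\label{t:qual}
Let the design be distinguishing, and let two sequences of models satisfy Conditions \ref{c:ei}--\ref{c:mono}. Suppose that $\mathcal F_n=\mathcal F_n^*$ for all $n$, or only that their total variation distance tends to zero. Then, for every compact $\Omega_0\subset\Omega$,
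\[
\lim_{n\to\infty}\max_{1\leq i\leq n}\sup_{\theta\in\Omega_0}|P_{n,i}(\theta)-P^*_{n,i}(\theta)|=0.
\]
If both families of IRFs are uniformly equicontinuous on $\Omega$, the same holds with $\Omega_0=\Omega$.
\end{theorem}

By the discussion after Condition \ref{c:mono}, this contains Theorem 1 of \citet{he}. Proposition \ref{p:nec} below shows that the design condition is necessary.

\medskip
\textit{Proof.} The second assertion follows from the first by comparing each point with the nearest point of $[\eta,1-\eta]^d$ and letting $\eta\downarrow0$. Suppose that the first fails, so that the difference stays above a positive constant along a subsequence of items $i_n$. Couple the two models as $(\Theta_n,\boldsymbol Y_n)$ and $(\Theta_n^*,\boldsymbol Y_n^*)$ with $\PP(\boldsymbol Y_n\neq\boldsymbol Y_n^*)\to0$.

Let $\mathcal C$ be the closure of the set of all IRFs of both sequences under locally uniform convergence. It is a compact metrizable space by the Arzel\`a--Ascoli theorem. Let $\nu_{n,S}$ put mass $1/n$ at $(P_{n,i},P_{n,i}^*)\in\mathcal C^2$ for each $i\in I_{n,S}$. Along a further subsequence:
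\begin{itemize}
\item $\nu_{n,S}\to\nu_S$ weakly for every $S\in\cS$;
\item $(P_{n,i_n},P^*_{n,i_n},\bar P_n,\bar P_n^*)\to(p_0,p_0^*,\bar p,\bar p^*)$ locally uniformly, with $p_0\neq p_0^*$;
\item $(\Theta_n,\Theta_n^*)$ converges in law to a pair $(\Theta,\Theta^*)$ of uniform vectors.
\end{itemize}

\paragraph{Step 1.} We show that, for each $S\in\cS$, the vectors $\Theta_S$ and $\Theta^*_S$ generate the same $\sigma$-field up to null sets. For a continuous $w:\mathcal C^2\to\R$, put
\[
U_w(\theta)=\int w(p,p^*)p(\theta)\,\md\nu_S,\qquad U^*_w(\theta)=\int w(p,p^*)p^*(\theta)\,\md\nu_S.
\]
Define $U_{n,w}$ and $U^*_{n,w}$ in the same way from $\nu_{n,S}$. They converge pointwise to $U_w$ and $U_w^*$, and hence locally uniformly by equicontinuity. By Condition \ref{c:ei} and Chebyshev's inequality, the score $n^{-1}\sum_{i\in I_{n,S}}w(P_{n,i},P^*_{n,i})Y_{n,i}$ differs from each of $U_{n,w}(\Theta_n)$ and $U^*_{n,w}(\Theta^*_n)$ by a term tending to zero in probability. The same applies to the mean score on the whole test. Therefore
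\begin{equation}\label{eq:limit}
U_w(\Theta)=U_w^*(\Theta^*)\quad\text{and}\quad\bar p(\Theta)=\bar p^*(\Theta^*)\quad\text{almost surely}.
\end{equation}

Let $w$ range over a countable uniformly dense set, and put $U=(U_w)_w$. This is a continuous function of $\theta_S$. If $U(\theta)=U(\theta')$, approximating $w(p,p^*)=p(\theta)-p(\theta')$ gives $\int\{p(\theta)-p(\theta')\}^2\md\nu_S=0$, so $\theta_S=\theta'_S$ by Condition \ref{c:sep}. Thus $U$ is injective on $(0,1)^S$. It maps open sets, which are $\sigma$-compact, to Borel sets, so $U(\Theta)$ and $\Theta_S$ generate the same $\sigma$-field. The same holds for $U^*$, and \eqref{eq:limit} proves the claim.

\paragraph{Step 2.} We show that $\Theta=\Theta^*$ almost surely. If a function of $\theta_S$ equals a function of $\theta_{S'}$ almost everywhere, then by Fubini's theorem it equals a function of $\theta_{S\cap S'}$ almost everywhere. By Step 1, $\Theta_{A_k}$ and $\Theta^*_{A_k}$ therefore generate the same $\sigma$-field up to null sets. Conditioning the second identity in \eqref{eq:limit} on this $\sigma$-field gives
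\begin{equation}\label{eq:G}
G(\Theta_{A_k^-},\Theta_k)=G^*(\Theta^*_{A_k^-},\Theta^*_k),
\end{equation}
where $G$ and $G^*$ are the integrals of $\bar p$ and $\bar p^*$ over the coordinates outside $A_k$. Both are strictly increasing in their last argument by Condition \ref{c:mono}.

We use induction on $|A_k|$. By \eqref{eq:order}, we may assume that $\Theta_{A_k^-}=\Theta^*_{A_k^-}$; this is vacuous when $|A_k|=1$. Given this vector, each of $\Theta_k$ and $\Theta_k^*$ is uniform. Evaluate the conditional distribution function of the variable in \eqref{eq:G} at that variable. The left side gives $\Theta_k$ and the right side gives $\Theta^*_k$, so they are equal.

It follows that $\Theta_n-\Theta_n^*\to0$ in probability. For every continuous $\psi$ with compact support,
\[
\int(p_0-p_0^*)\psi\,\md\theta=\lim_n\E\{Y_{n,i_n}\psi(\Theta_n)-Y^*_{n,i_n}\psi(\Theta^*_n)\}=0.
\]
Hence $p_0=p_0^*$, a contradiction.\done

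\begin{remark}\label{rm:corr}
Condition \ref{c:unif} can be relaxed in Theorem \ref{t:qual}. Let the two latent vectors follow fixed Gaussian copulas whose correlation matrices agree on each block $A_k\times A_k$ and have inverses with nonpositive off-diagonal entries. The null sets are then those of Lebesgue measure. The regression coefficients of any normal scores on any others are nonnegative, so the conditional expectations $G$ and $G^*$ remain strictly increasing. The conditional law of $\Theta_k$ given $\Theta_{A_k^-}$ is the same in both models and has a positive density. The proof therefore again gives $\Theta=\Theta^*$. In particular, if $A_k=\{k\}$ for all $k$, no agreement has to be assumed, and the correlation matrix is identified as well.
\end{remark}

We turn to the quantitative result. A \emph{reflection} is a map $R:\Omega\to\Omega$ that replaces $\theta_k$ by $1-\theta_k$ for $k$ in some set, possibly empty. Without monotonicity, reflections cannot be detected.

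\begin{theorem}\label{t:rate}
Let the design be distinguishing. There are constants $C$ and $n_0$, depending only on $(d,r,m,M)$, with the following property. If $n\geq n_0$ and two models satisfying Conditions \ref{c:unif} and \ref{c:lip} have the same manifest distribution, then for some reflection $R$,
\[
\max_{1\leq i\leq n}\sup_{\theta\in\Omega}|P_{n,i}(\theta)-P^*_{n,i}(R\theta)|\leq\frac Cn\max_{1\leq i\leq n}\Lip(P_{n,i}-P^*_{n,i}\circ R).
\]
\end{theorem}

\textit{Proof.} We drop the index $n$, extend the IRFs continuously to $\bar\Omega=[0,1]^d$, and write $P=(P_1,\ldots,P_n)$. Here and in Sections A and B of the appendix, $C$ and $c$ denote positive constants that depend only on $(d,r,m,M)$ and on an exponent $N$ where one appears. They may change from line to line. A polynomial is \emph{multi-affine} if it has degree at most one in each variable. By \eqref{eq:manifest},
\begin{equation}\label{eq:ma}
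\int K(P(\theta))\,\md\theta=\int K(P^*(\theta))\,\md\theta\qquad\text{for every multi-affine }K.
\end{equation}

\emph{Scores.} Set the weights $w_{i,S}$ and $w^*_{i,S}$ of the two models to zero for $i\notin I_S$. Stack them as $w_i=(2|\cS|)^{-1/2}(w_{i,S},w^*_{i,S})_{S\in\cS}\in\R^D$, where $D=2r|\cS|$, so that $|w_i|\leq1$. Define
\[
Wx=\frac1n\sum_{i=1}^nw_ix_i,\qquad u=WP,\qquad u^*=WP^*.
\]
Then $|Wx|\leq\|x\|$. Write $v^S$ for the block of $v\in\R^D$ indexed by $S$. Call $\tilde u:\bar\Omega\to\R^D$ \emph{$L$-adapted} if
\[
L^{-1}|\theta_S-\theta'_S|\leq|\tilde u^S(\theta)-\tilde u^S(\theta')|\leq L|\theta_S-\theta'_S|\qquad\text{for all }S,\theta,\theta'.
\]
By Condition \ref{c:lip}, we can fix a constant $L\geq1$ such that $u$ is $L$-adapted and $\|P(\theta)-P(\theta')\|\leq L|u(\theta)-u(\theta')|$, and likewise for $u^*$ and $P^*$.

For $0\leq k\leq d$, let $\pi_k$ be the projection onto the blocks with $k\notin S$, and let $d_k=|V_k|$. In particular, $\pi_0$ is the identity, $V_0=\{1,\ldots,d\}$, and $d_0=d$. If $\tilde u$ is $2L$-adapted, then $\pi_k\tilde u$ is a bi-Lipschitz function of $\theta_{V_k}$, so
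\begin{equation}\label{eq:vol}
\PP\{|\pi_k(\tilde u(\Theta)-v)|\leq b\}\leq Cb^{d_k},\qquad v\in\R^D,\ b>0.
\end{equation}
A real Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant \citep{mcshane}. Applying this to each coordinate and truncating, we fix a $C$-Lipschitz map $\phi:\R^D\to\bar\Omega$ with $\phi(u(\theta))=\theta$.

\emph{Smoothing.} Put $\epsilon_0=1/(288L)$, and call $\sigma$ \emph{admissible} if $1/(\epsilon_0n)\leq\sigma\leq n^{-1/2}$. Fix a smooth even probability density $\chi$ on $\R^D$, supported in the unit ball, whose Fourier transform $\kappa_0$ is nonnegative. The convolution of an even bump function with itself has these properties. Define
\[
\kappa(y)=\kappa_0(y/\sigma)\,e^{-n|y|^2/48},\qquad\br y=1+|y|/\sigma.
\]
Let $\zeta$ be independent of $\Theta$ with density proportional to $\kappa$, and put $\omega=\sigma+|\zeta|$. Since $n\sigma^2\leq1$, the following hold for every $N$, uniformly over admissible $\sigma$:
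\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa(y)\geq c\ \ (|y|\leq\sigma),\qquad|\nabla^l\kappa(y)|\leq C\sigma^{-l}\br y^{-N}\ \ (l=0,1,2),\\
\textstyle c\sigma^D\leq\int\kappa\leq C\sigma^D,\qquad\PP(|\zeta|\leq\sigma/8)\geq c,\qquad\E\,\omega^N\leq C\sigma^N.
\end{gathered}
\end{equation}

A \emph{test function of type $k$} is a product $f=\beta\gamma$, where, for some $v_0\in\R^D$ and $q\in[0,1]$,
\[
\beta(v)=\Bigl(1-\frac{|\pi_k(v-v_0)|}\sigma\Bigr)_+,\qquad
\gamma(v)=\begin{cases}1,&k=0,\\ \min\bigl\{1,\bigl(1-\frac{\phi_k(v)-q}\sigma\bigr)_+\bigr\}-q,&k\geq1.\end{cases}
\]
Both factors are bounded by 1 in absolute value and are $C/\sigma$-Lipschitz. For $k\geq1$, the factor $\beta$ localizes the traits in $V_k$, while $\gamma$ is a smoothed and centered indicator of $\theta_k\leq q$. Note that $\Theta_k$ is independent of $(\Theta_{V_k},\zeta)$.

The proof has two steps. In each, $\sigma=1/(\epsilon n)$ for a small constant $\epsilon\leq\epsilon_0$, and $n$ is large.

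\paragraph{Step 1.} We show that $\sup_\theta\|P(\theta)-P^*(R\theta)\|\leq C/n$ for some $R$. By Lemma \ref{l:match}(i), the sets $P(\bar\Omega)$ and $P^*(\bar\Omega)$ are within Hausdorff distance $C/n$, which is at most $\sigma$ for small $\epsilon$. For every test function $f$ of type $k$, Lemma \ref{l:comp} gives
\[
|\E f(u(\Theta)+\zeta)-\E f(u^*(\Theta)+\zeta)|\leq Cn^{-1}\sigma^{d_k}=C\epsilon\sigma^{d_k+1}.
\]
For small $\epsilon$, Lemma \ref{l:rigid} applies with $\tilde u=u^*$ and $\tilde X=u^*(\Theta)+\zeta$. It gives $|u^*\circ R-u|\leq C/n$. Given $\theta$, choose $\theta'$ with $\|P^*(R\theta)-P(\theta')\|\leq C/n$. Then $|u(\theta')-u(\theta)|\leq C/n$, so $\|P(\theta')-P(\theta)\|\leq C/n$, and the claim follows.

\paragraph{Step 2.} Replace $P^*$ by $P^*\circ R$, which preserves all the assumptions, and put
\[
h=P^*-P,\qquad\delta=\sup_\theta\|h(\theta)\|,\qquad\ell=\max_i\Lip(h_i).
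\]
We may assume $\delta>0$. Choose $\epsilon$ afresh, small enough that $\delta\leq\sigma$; this is possible by Step 1. It suffices to bound $\mu=\ell\sigma/\delta$ below by a positive constant. We show that if $\mu$ is too small, the difference between the models can be magnified until it contradicts Lemma \ref{l:rigid}.

Let $B\geq1$ and $J=\lfloor B\sigma/\delta\rfloor$, so that $B\sigma/2\leq J\delta\leq B\sigma$ and $J\ell\leq B\mu$. The constants $C$ below do not depend on $B$, $\epsilon$, or $\mu$. If $B\mu\leq1/(2L)$, then
\[
\tilde u=u+J\,Wh
\]
is $2L$-adapted. Each block $(Wh)^S$ is an $L\ell$-Lipschitz function of $u^S$ and is bounded by $\delta$. Extending these functions and truncating, we obtain $H:\R^D\to\R^D$ such that $H\circ u=Wh$, $|H|\leq C\delta$, $\Lip(H)\leq C\ell$, and $H(v)^S$ depends only on $v^S$. For $t=0,\ldots,J$, define
\[
\Psi_t(v)=v+tH(v),\qquad X_t=\Psi_t(u(\Theta)+\zeta),\qquad X_t^*=\Psi_t(u^*(\Theta)+\zeta).
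\]
All these vectors lie within $CB\omega$ of $u(\Theta)$, and their images under $\pi_k$ are functions of $(\Theta_{V_k},\zeta)$. Omitting the argument $\Theta$, we have
\begin{align*}
X_t^*-X_{t+1}&=H(u)-H(u+\zeta)+t\{H(u^*+\zeta)-H(u+\zeta)\},\\
X_J-\tilde u&=\zeta+J\{H(u+\zeta)-H(u)\}.
\end{align*}
Consequently, when $B\mu$ is small enough,
\begin{equation}\label{eq:path}
|X_t^*-X_{t+1}|\leq CB\ell\omega,\qquad|X_J-\tilde u(\Theta)|\leq2|\zeta|.
\end{equation}

Let $f=\beta\gamma$ be a test function of type $k$. The function $f\circ\Psi_t$ vanishes unless $|\pi_k(v-v_0)|\leq CB\sigma$. By Lemma \ref{l:comp},
\begin{equation}\label{eq:tel1}
|\E f(X_t)-\E f(X_t^*)|\leq C\epsilon\delta(B\sigma)^{d_k}.
\end{equation}
Next we compare $X_t^*$ with $X_{t+1}$. Both values of $\beta$ vanish outside the event $\{|\pi_k(u(\Theta)-v_0)|\leq CB\omega\}$. This event is determined by $(\Theta_{V_k},\zeta)$, and by \eqref{eq:vol} its probability given $\zeta$ is at most $C(B\omega)^{d_k}$. By \eqref{eq:path}, the two values of $\beta$ differ by at most $CB\ell\omega/\sigma$, and so do the two values of $\gamma$. For $k=0$, this gives
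\begin{equation}\label{eq:tel2}
|\E f(X_t^*)-\E f(X_{t+1})|\leq CB^{d+1}\ell\sigma^d.
\end{equation}
For $k\geq1$, write
\[
f(X_t^*)-f(X_{t+1})=\{\beta(X_t^*)-\beta(X_{t+1})\}\gamma(X_t^*)+\beta(X_{t+1})\{\gamma(X_t^*)-\gamma(X_{t+1})\}.
\]
Condition on $(\Theta_{V_k},\zeta)$, which fixes both values of $\beta$. Both values of $\gamma$ equal $\ind(\Theta_k\leq q)-q$ unless $|\Theta_k-q|\leq CB\omega$. Hence the conditional mean of $\gamma(X_t^*)$ is at most $CB\omega$ in absolute value, and the last difference is nonzero with conditional probability at most $CB\omega$. Therefore
\begin{equation}\label{eq:tel3}
|\E f(X_t^*)-\E f(X_{t+1})|\leq C\,\E\{(B\omega)^{d_k+1}B\ell\omega/\sigma\}\leq CB^{d+2}\ell\sigma^{d_k+1}.
\end{equation}
Summing \eqref{eq:tel1}--\eqref{eq:tel3} over $t<J$ yields
\[
|\E f(X_0)-\E f(X_J)|\leq CB^{d+3}(\epsilon+\mu)\times\begin{cases}\sigma^d,&k=0,\\ \sigma^{d_k+1},&k\geq1.\end{cases}
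\]

If $\epsilon$ and $\mu$ are small enough in terms of $B$, Lemma \ref{l:rigid} applies with $\tilde X=X_J$. It gives $|\tilde u-u\circ R'|\leq C\sigma$ for some reflection $R'$. We also have $|\tilde u-u|\leq B\sigma$, whereas $\sup|u\circ R'-u|\geq1/L$ unless $R'$ is the identity. So $R'$ is the identity for large $n$, and $\sup|Wh|\leq C\sigma/J\leq C\delta/B$. Lemma \ref{l:match}(ii) now gives
\[
\delta\leq C_1(B^{-1}+\mu)\,\delta,
\]
where $C_1\geq1$ does not depend on $B$, $\epsilon$, or $\mu$. Choose $B=4C_1$, then $\epsilon$ and $\mu_0\leq1/(4C_1)$ small enough for the argument above, and then $n_0$. The last inequality is impossible if $\mu\leq\mu_0$. Hence $\mu>\mu_0$, that is, $\delta<\ell/(\epsilon\mu_0n)$.\done

\medskip
For $s\geq1$, call a function \emph{$s$-smooth with constant $M'$} if its derivatives of order $l=\lceil s\rceil-1$ are H\"older continuous with exponent $s-l$ and constant $M'$. Let $\delta_n$ denote the left side of the inequality in Theorem \ref{t:rate}, minimized over reflections.

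\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{t:rate}.
\begin{itemize}
\item[(i)] If the IRFs of both models are $s$-smooth with constant $M'$, then $\delta_n\leq C'n^{-s}$, where $C'$ depends only on $(d,r,m,M,s,M')$.
\item[(ii)] Suppose that the IRFs of both models are polynomials of degree at most $l$ on each cell of the uniform grid with $J_n$ cells per axis. There is $c'>0$, depending only on $(d,r,m,M,l)$, such that $J_n\leq c'n$ implies $\delta_n=0$.
\end{itemize}
\end{corollary}

\textit{Proof.} Keep the notation $h,\delta,\ell$, so that $\delta\leq C\ell/n$. For $s=1$, use $\ell\leq2M$. For $s>1$ and $0<t\leq1$, each $\theta$ lies in a subcube of side $t$, on which the Taylor polynomial of $h_i$ at $\theta$ is bounded by $\delta+C''t^s$. Scaling and the equivalence of norms on polynomials give $\ell\leq C''(\delta/t+t^{s-1})$, after enlarging $C''$. Taking $t=2CC''/n$ proves (i) for large $n$, and $\delta\leq1$ covers the remaining $n$. In (ii), the grid is invariant under reflections, and the same scaling on each cell gives $\ell\leq C''J_n\delta$. Thus $\delta=0$ when $CC''J_n<n$.\done

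\medskip
The next two propositions show that the design condition and the orders in Corollary \ref{cor} cannot be improved. Their hypotheses can be met for every design. For instance, take locally independent items with $P_{n,i}(\theta)=\theta_{k(i)}$, where $k(i)\equiv i\pmod d$, and $I_{n,S}=\{i:k(i)\in S\}$.

\begin{proposition}\label{p:nec}
Suppose that the design is not distinguishing. For every sequence of models satisfying Conditions \ref{c:ei}--\ref{c:sep}, there is another such sequence with the same manifest distributions, and a compact $\Omega_0\subset\Omega$, such that
\[
\liminf_{n\to\infty}\min_R\max_i\sup_{\theta\in\Omega_0}|P_{n,i}(\theta)-P^*_{n,i}(R\theta)|>0.
\]
If the first sequence satisfies Condition \ref{c:lip}, so does the second. If the partial derivatives of the $\bar P_n$ are continuous and lie between two positive constants, both sequences can be taken to satisfy Condition \ref{c:mono}.
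\end{proposition}

\begin{proposition}\label{p:lower}
Let $s\geq1$, and suppose that the subtests admit a sequence of affine IRFs satisfying Condition \ref{c:lip}. Then there are two sequences of uniformly $s$-smooth models that satisfy Conditions \ref{c:unif} and \ref{c:lip}, have the same manifest distributions, and have $\delta_n\geq cn^{-s}$ for a constant $c>0$. For $s=1$, their IRFs can be taken piecewise affine on the grid with $2(n+1)$ cells per axis.
\end{proposition}

\begin{remark}
Several ideas used here come from earlier work. Recovering a trait from averages of essentially independent items goes back to \citet{stout}. Intersections of loading patterns appear in \citet{chen} and, for noiseless nonlinear mixtures, in \citet{zheng} and \citet{yao}. The induction in Theorem \ref{t:qual} is the uniqueness argument for the triangular transformation of \citet{rosenblatt}, which \citet{xi} used to identify generative models. The twist in Proposition \ref{p:nec} follows \citet{hyvarinen}. For identical items, \eqref{eq:manifest} fixes $n$ moments of a single variable, and polynomial approximation then gives Wasserstein accuracy $1/n$ \citep{kong}. With distinct items, only multi-affine polynomials are available. Lemma \ref{l:kernel} builds localized ones from Gaussian wave packets, a standard device of Fourier analysis.
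\end{remark}

\section{Discussions}\label{sec:disc}

The asymptotic identifiability found by \citet{douglas} and \citet{he} does not depend on having one trait, increasing items, or exact local independence. For independent traits, what matters is that different traits enter different collections of subtests. This can be read from the test blueprint, and it does not require a subtest devoted to each trait. Under Condition \ref{c:lip}, the remaining ambiguity has the same order in every dimension, and it vanishes for splines whose number of knots per trait is a small multiple of the test length.

The results have limits. The design and the dimension are taken as known. Theorem \ref{t:rate} requires independent traits and global Lipschitz bounds, so logistic and ogive models with untruncated normal traits are in general covered only by Theorem \ref{t:qual}. Theorem \ref{t:rate} also concerns exactly equal manifest distributions and gives no estimation rate for a finite sample. We leave open the exact design condition under general dependence among the traits.

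\section*{Appendix}

Section A states the lemmas used for Theorem \ref{t:rate}, Section B proves them, and Section C proves the propositions.

\subsection*{A. Lemmas}

We keep the assumptions and notation of Theorem \ref{t:rate} and its proof. Throughout, $\sigma$ is admissible and $n$ exceeds a constant; no constant depends on $\sigma$. Let $h=P^*-P$, with $\delta$ and $\ell$ defined from $h$ as in Step 2. In the norm $\|\cdot\|$, let $\tau(x)$ be the distance from $x$ to $P(\bar\Omega)$, and let $\Delta$ be the Hausdorff distance between $P(\bar\Omega)$ and $P^*(\bar\Omega)$. We write $\|\cdot\|_1$ for the sum of absolute values.

\begin{lemma}\label{l:kernel}
For every $v\in\R^D$ and every item $i$, there is a real multi-affine polynomial $K$, not involving $x_i$, such that $\cE(x)=K(x)-\kappa(Wx-v)$ satisfies
\[
|\cE(x)|+\sigma\|\nabla\cE(x)\|_1\leq\frac Cn\Bigl(1+\frac{\tau(x)}\sigma\Bigr)^2\br{Wx-v}^{-N}
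\]
for every $N$ and all $x\in[0,1]^n$ with $\tau(x)\leq\sigma\sqrt n$. In particular, $|K(x)|\leq C\br{Wx-v}^{-N}$ for these $x$.
\end{lemma}

\begin{lemma}\label{l:match}
(i) $\Delta\leq C/n$. (ii) If $\delta\leq\sigma$, then $\delta\leq C(\sup_\theta|Wh(\theta)|+\ell\sigma)$.
\end{lemma}

\begin{lemma}\label{l:comp}
Suppose that $\Delta\leq\sigma\leq b$ and $0\leq k\leq d$. Let $f:\R^D\to[-1,1]$ be measurable and vanish unless $|\pi_k(v-v_0)|\leq b$. Then
\[
|\E f(u(\Theta)+\zeta)-\E f(u^*(\Theta)+\zeta)|\leq Cn^{-1}b^{d_k}\min\{1,\delta/\sigma\}.
\]
\end{lemma}

\begin{lemma}\label{l:rigid}
There is a constant $c_1>0$ with the following property. Let $\tilde u$ be $2L$-adapted, and put $X=u(\Theta)+\zeta$. Let $\tilde X$ satisfy $|\tilde X-\tilde u(\Theta)|\leq2|\zeta|$, and let $\pi_k\tilde X$ be a function of $(\Theta_{V_k},\zeta)$ for each $k$. Suppose that $|\E f(X)-\E f(\tilde X)|$ is at most $c_1\sigma^d$ for all test functions of type $0$, and at most $\sigma^{d_k+1}$ for all those of type $k\geq1$. Then $\sup|\tilde u\circ R-u|\leq C\sigma$ for some reflection $R$.
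\end{lemma}

\subsection*{B. Proofs of Lemmas}

\subsubsection*{B1. Proof of Lemma \ref{l:kernel}}

Let $\theta^v$ minimize $|u(\theta)-v|$ over $\bar\Omega$, and put $p=P(\theta^v)$. If $P(\theta)$ is a point of $P(\bar\Omega)$ nearest to $x$, then $\|P(\theta)-p\|\leq L|u(\theta)-u(\theta^v)|\leq2L|u(\theta)-v|$. Hence
\begin{equation}\label{eq:loc}
\|x-p\|\leq3L\{|Wx-v|+\tau(x)\}.
\end{equation}

Let $a=1/24$, and let $Z$ be standard normal in $\R^D$. Dot products of complex vectors are bilinear below. Define
\begin{align*}
\Pi(z,x)&=e^{\mi nz\cdot(Wp-v)}\prod_{j=1}^n\{1+\mi(z\cdot w_j)(x_j-p_j)\},\\
K_0(x)&=\int\chi(t)\,\E\,\Pi\Bigl(\frac t{n\sigma}+\sqrt{\frac an}\,Z,\ x\Bigr)\md t.
\end{align*}
The polynomial $K_0$ is multi-affine. It is real because $\chi$ and the law of $Z$ are symmetric. Write $y=Wx-v$, $\cE_0(x)=K_0(x)-\kappa(y)$, $\rho=\|x-p\|+\sigma$, and $\Gamma=\rho^2/(n\sigma^2)$. We first prove that
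\begin{equation}\label{eq:E0}
|\cE_0(x)|+\sigma\|\nabla\cE_0(x)\|_1\leq C\Gamma\br y^{-N}
\end{equation}
whenever $x\in[0,1]^n$ and $\|x-p\|\leq6L(|y|+\sigma\sqrt n)$.

Fix such an $x$. The functions $\kappa$ and $\cE_0$ extend to entire functions. Take $\hat x\in\mathbb C^n$ with $\|\hat x-x\|\leq\sigma$, and put $\hat y=W\hat x-v$, so that $|\hat y-y|\leq\sigma$. Then
\[
\Pi(z,\hat x)=e^{\mi nz\cdot\hat y}A(z),\qquad A(z)=\prod_{j=1}^n(1+\xi_j)e^{-\xi_j},\qquad\xi_j=\mi(z\cdot w_j)(\hat x_j-p_j).
\]
Since $|1+\xi|^2\leq\exp(2\operatorname{Re}\xi+|\xi|^2)$, we have $|A(z)|\leq e^{Q/2}$ for complex $z$, where $Q=n\rho^2|z|^2$. Moreover,
\begin{equation}\label{eq:A}
|A(z)-1|\leq3Qe^{Q/2}.
\end{equation}
This is immediate if $Q\geq1$ or $Q=0$. Otherwise, the function $\lambda\mapsto A(\lambda z)-1$ vanishes to second order at 0 and is bounded by 3 on $|\lambda|=Q^{-1/2}$, so the Schwarz lemma gives $|A(z)-1|\leq3Q$.

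If $\varphi$ is a polynomial times the exponential of a linear form, then $\E e^{\mi b\cdot Z}\varphi(Z)=e^{-b\cdot b/2}\E\varphi(Z+\mi b)$ for all $b\in\mathbb C^D$. Taking $b=\sqrt{an}\,\hat y$, we obtain
\begin{equation}\label{eq:osc}
\cE_0(\hat x)=\int\chi(t)e^{\mi t\cdot y/\sigma}\Lambda(t)\,\md t,\qquad\Lambda(t)=e^{\mi t\cdot(\hat y-y)/\sigma}e^{-an\hat y\cdot\hat y/2}\,\E\{A(z_t)-1\},
\end{equation}
where $z_t=t/(n\sigma)+\sqrt{a/n}\,Z+\mi a\hat y$.

We bound $\Lambda(t)$ for complex $t$ with $|t|\leq2$. At $z=z_t$,
\[
Q\leq12\Gamma+3a\rho^2(|Z|^2+an|\hat y|^2).
\]
Since $\rho^2\leq\Gamma$, this gives $Q\leq C\Gamma(1+|Z|^2+n|\hat y|^2)$. Next, $\rho\leq6L(|\hat y|+3\sigma\sqrt n)$ and $\sigma\geq1/(\epsilon_0n)$, so
\[
6\Gamma\leq432L^2\epsilon_0^2\,n|\hat y|^2+C=an|\hat y|^2/8+C.
\]
Also $3a\rho^2\leq1/2$, because $\rho\leq2$. Therefore $Q/2\leq C+|Z|^2/4+3an|\hat y|^2/8$. Finally, $n|\operatorname{Im}\hat y|^2\leq1$, so $|e^{-an\hat y\cdot\hat y/2}|\leq Ce^{-an|\hat y|^2/2}$. With \eqref{eq:A}, these bounds give
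\[
|\Lambda(t)|\leq C\Gamma e^{-an|\hat y|^2/8}\,\E\bigl\{(1+|Z|^2+n|\hat y|^2)e^{|Z|^2/4}\bigr\}\leq C\Gamma.
\]
The function $\Lambda$ is holomorphic. By Cauchy's estimates, its derivatives up to order $N$ are at most $C\Gamma$ on the support of $\chi$. Integration by parts in \eqref{eq:osc} gives $|\cE_0(\hat x)|\leq C\Gamma\br y^{-N}$. Applying Cauchy's estimate to $\lambda\mapsto\cE_0(x+\lambda\eta)$ on $|\lambda|\leq\sigma$, for each $\eta\in\{-1,1\}^n$, completes the proof of \eqref{eq:E0}.

Now let $x^{(i)}$ be $x$ with its $i$th coordinate replaced by $p_i$, and put $K(x)=K_0(x^{(i)})$. We have $\|x^{(i)}-p\|\leq\|x-p\|$ and $|Wx^{(i)}-Wx|\leq\|x-p\|/n\leq\sigma$. If $\tau(x)\leq\sigma\sqrt n$, then \eqref{eq:loc} shows that \eqref{eq:E0} applies at $x^{(i)}$. By \eqref{eq:kappa}, the difference $\cE_1(x)=\kappa(Wx^{(i)}-v)-\kappa(Wx-v)$ satisfies
\[
|\cE_1(x)|+\sigma\|\nabla\cE_1(x)\|_1\leq Cn^{-1}(1+\|x-p\|/\sigma)\br y^{-N}.
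\]
Thus $\cE(x)=\cE_0(x^{(i)})+\cE_1(x)$ also satisfies the bound \eqref{eq:E0}. By \eqref{eq:loc}, $\Gamma\leq Cn^{-1}(1+\tau(x)/\sigma)^2\br y^2$. As $N$ is arbitrary, the lemma follows.\done

\subsubsection*{B2. Proof of Lemma \ref{l:match}}

Fix $\theta^0\in\bar\Omega$ and an item $i$. Let $K$ be given by Lemma \ref{l:kernel} for $v=u(\theta^0)$, and take $N=d+2$. Since $u$ is bi-Lipschitz, $\br{u(\theta)-v}$ is comparable to $\br{\theta-\theta^0}$. By \eqref{eq:ma}, \eqref{eq:kappa}, and $\kappa\geq0$,
\begin{equation}\label{eq:mass}
\mathcal I:=\int K(P^*)\,\md\theta=\int K(P)\,\md\theta\geq c\sigma^d-Cn^{-1}\sigma^d\geq c\sigma^d/2.
\end{equation}

(i) We claim that $\Delta\leq\sigma\sqrt n$ implies $\Delta\leq C\sigma$. Let $\theta^1$ minimize $|u^*(\theta)-v|$; it does not depend on $i$. Then $|u^*(\theta)-v|\geq|u^*(\theta)-u^*(\theta^1)|/2\geq c|\theta-\theta^1|$. If $\Delta\leq\sigma\sqrt n$, Lemma \ref{l:kernel} gives
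\[
|K(P(\theta))|\leq C\br{\theta-\theta^0}^{-N},\qquad|K(P^*(\theta))|\leq C\br{\theta-\theta^1}^{-N}.
\]
The polynomial $x_iK(x)$ is multi-affine, so \eqref{eq:ma} yields
\[
\{P_i^*(\theta^1)-P_i(\theta^0)\}\mathcal I=\int\{P_i-P_i(\theta^0)\}K(P)\,\md\theta-\int\{P_i^*-P_i^*(\theta^1)\}K(P^*)\,\md\theta.
\]
The IRFs are Lipschitz, so the right side is at most $C\sigma^{d+1}$ in absolute value. By \eqref{eq:mass}, $\|P^*(\theta^1)-P(\theta^0)\|\leq C\sigma$. Exchanging the two models proves the claim.

Since $\Delta\leq1$, the claim with $\sigma=n^{-1/2}$ gives $\Delta\leq C_2n^{-1/2}$ for a constant $C_2$. Applying it again with $\sigma=\max\{C_2,1/\epsilon_0\}/n$ gives $\Delta\leq C/n$.

(ii) Applying \eqref{eq:ma} to $\{x_i-P_i(\theta^0)\}K(x)$ gives
\[
h_i(\theta^0)\mathcal I=\int\{h_i(\theta^0)-h_i\}K(P^*)\,\md\theta-\int\{P_i-P_i(\theta^0)\}\{K(P^*)-K(P)\}\,\md\theta.
\]
On the segment from $P(\theta)$ to $P^*(\theta)$, we have $\tau(x)\leq\sigma$, and $\br{Wx-v}$ is comparable to $\br{\theta-\theta^0}$. So the first integral is at most $C\ell\sigma^{d+1}$ in absolute value. Treating $\kappa$ by \eqref{eq:kappa} and $\cE$ by Lemma \ref{l:kernel}, we also get
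\[
|K(P^*(\theta))-K(P(\theta))|\leq C\sigma^{-1}(\sup|Wh|+\delta/n)\br{\theta-\theta^0}^{-N}.
\]
With \eqref{eq:mass}, this gives $|h_i(\theta^0)|\leq C(\ell\sigma+\sup|Wh|+\delta/n)$. Take the supremum over $i$ and $\theta^0$, and absorb the last term for large $n$.\done

\subsubsection*{B3. Proof of Lemma \ref{l:comp}}

Fix $v$, and take $K$ and $\cE$ from Lemma \ref{l:kernel} for any item. By \eqref{eq:ma},
\[
\int\{\kappa(u(\theta)-v)-\kappa(u^*(\theta)-v)\}\,\md\theta=\int\{\cE(P^*(\theta))-\cE(P(\theta))\}\,\md\theta.
\]
Divided by $\int\kappa$, the left side is the difference between the densities of $u(\Theta)+\zeta$ and $u^*(\Theta)+\zeta$ at $v$. On the right, use the bound on $\cE$ if $\delta>\sigma$, and the bound on $\nabla\cE$ along the segment if $\delta\leq\sigma$. The difference of the densities is then at most
\[
Cn^{-1}\min\{1,\delta/\sigma\}\,\sigma^{-D}\int\bigl\{\br{u(\theta)-v}^{-N}+\br{u^*(\theta)-v}^{-N}\bigr\}\md\theta.
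\]
Multiply by $|f(v)|$ and integrate over $v$, with $N=D+d+1$. By \eqref{eq:vol},
\[
\iint|f(u(\theta)+y)|\br y^{-N}\md\theta\,\md y\leq Cb^{d_k}\sigma^D,
\]
and the same holds for $u^*$.\done

\subsubsection*{B4. Proof of Lemma \ref{l:rigid}}

\emph{The ranges of $u$ and $\tilde u$ are close.} Fix $\theta^0$ and let $v_0=\tilde u(\theta^0)$. If $|\zeta|\leq\sigma/8$ and $|\Theta_{V_k}-\theta^0_{V_k}|\leq c\sigma$, then $\beta(\tilde X)\geq1/2$. Thus, for each type $k$,
\begin{equation}\label{eq:beta}
\E\beta(\tilde X)\geq c_2\sigma^{d_k}
\end{equation}
with a constant $c_2>0$. Put $c_1=c_2/2$. For $k=0$, the hypothesis gives $\E\beta(X)\geq c_1\sigma^d$. Let $b$ be the distance from $v_0$ to $u(\bar\Omega)$. If $\beta(X)\neq0$, then $b\leq|u(\Theta)-v_0|\leq2\omega$. By \eqref{eq:vol}, $b\,\E\beta(X)\leq C\E\,\omega^{d+1}\leq C\sigma^{d+1}$, so $b\leq C\sigma$. The same argument applies with $(u,X)$ and $(\tilde u,\tilde X)$ exchanged.

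\emph{The induced map is nearly triangular.} Let $\tilde\phi:\R^D\to\bar\Omega$ be a $C$-Lipschitz left inverse of $\tilde u$. Define the $C$-Lipschitz maps $T=\phi\circ\tilde u$ and $\tilde T=\tilde\phi\circ u$. Since the ranges are close,
\begin{equation}\label{eq:T}
|u\circ T-\tilde u|\leq C\sigma,\qquad|\tilde u\circ\tilde T-u|\leq C\sigma,\qquad|\tilde T(T(\theta))-\theta|\leq C\sigma.
\end{equation}
Adaptedness then gives $|T(\theta)_S-T(\theta')_S|\leq C(|\theta_S-\theta'_S|+\sigma)$ for every $S\in\cS$. Move from $\theta$ to $\theta'$ one coordinate at a time. For a coordinate $j\notin A_k$, use a set $S$ containing $k$ but not $j$. We obtain
\begin{equation}\label{eq:T1}
|T_k(\theta)-T_k(\theta')|\leq C(|\theta_{A_k}-\theta'_{A_k}|+\sigma),
\end{equation}
and the same holds for $\tilde T$.

Let $e_k$ be the $k$th unit vector, and let $\theta'=\theta+te_k$ with $t>0$. For $j\in A_k^-$, we have $k\notin A_j$ by \eqref{eq:order}, so $|T_j(\theta')-T_j(\theta)|\leq C\sigma$. Apply \eqref{eq:T1} for $\tilde T$ at the points $T(\theta)$ and $T(\theta')$, and use \eqref{eq:T}. For a constant $C_3$, this gives
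\begin{equation}\label{eq:T2}
t\leq C_3\{|T_k(\theta+te_k)-T_k(\theta)|+\sigma\}.
\end{equation}
We may assume $2C_3\sigma<1$, since otherwise \eqref{eq:T} already proves the lemma. The set of $(\theta,t)$ with $\theta,\theta+te_k\in\bar\Omega$ and $t\geq2C_3\sigma$ is convex. On it, the continuous function $T_k(\theta+te_k)-T_k(\theta)$ has no zero, so it has constant sign.

Let $R$ reverse the coordinates for which this sign is negative. Replace $\tilde u$ by $\tilde u\circ R$, and regard $\tilde X$ as a function of $(R\Theta,\zeta)$. The laws of $X$ and $\tilde X$ are unchanged, so we may assume that all signs are positive. Now use \eqref{eq:T2} for the $k$th coordinate and \eqref{eq:T1} for the others. Increments shorter than $2C_3\sigma$ change $T_k$ by at most $C\sigma$. Since $A_k^-\subseteq V_k$, we get
\begin{equation}\label{eq:T3}
\operatorname{sgn}(\theta_k-\theta_k^0)\{T_k(\theta)-T_k(\theta^0)\}\geq c|\theta_k-\theta_k^0|-C(|\theta_{V_k}-\theta^0_{V_k}|+\sigma)
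\end{equation}
for all $\theta,\theta^0\in\bar\Omega$.

\emph{The induced map is nearly the identity.} Fix $\theta^0$ and $k\geq1$. Take the test function $f=\beta\gamma$ of type $k$ with $v_0=\tilde u(\theta^0)$ and $q=T_k(\theta^0)$. Both $\beta(X)$ and $\beta(\tilde X)$ are functions of $(\Theta_{V_k},\zeta)$. By \eqref{eq:vol}, their conditional means given $\zeta$ are at most $C\omega^{d_k}$.

Since $|\phi_k(X)-\Theta_k|\leq C\omega$, we have $\gamma(X)=\ind(\Theta_k\leq q)-q$ unless $|\Theta_k-q|\leq C\omega$. Integrating first over $\Theta_k$ gives $|\E f(X)|\leq C\sigma^{d_k+1}$.

If $\beta(\tilde X)\neq0$, then $|\Theta_{V_k}-\theta^0_{V_k}|\leq C\omega$. Also $|\phi_k(\tilde X)-T_k(\Theta)|\leq C\omega$. On this event, \eqref{eq:T3} shows that $\gamma(\tilde X)=\ind(\Theta_k\leq\theta_k^0)-q$ unless $|\Theta_k-\theta^0_k|\leq C\omega$. Hence
\[
|\E f(\tilde X)-(\theta_k^0-q)\E\beta(\tilde X)|\leq C\sigma^{d_k+1}.
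\]
The hypothesis and \eqref{eq:beta} now give $|\theta^0_k-T_k(\theta^0)|\leq C\sigma$. This holds for all $k$ and $\theta^0$, so $|\tilde u-u|\leq C\sigma$ by \eqref{eq:T}.\done

\subsection*{C. Proofs of Propositions}

In this section, constants may depend on the quantities in the hypotheses, but not on $n$.

\subsubsection*{C1. Proof of Proposition \ref{p:comp}}

On a compact subset of $\Omega$, the arguments of $g$ are uniformly bounded, so $g'$ lies between two positive constants. This gives equicontinuity. For $\theta,\theta'$ in such a set and $x=\lambda(\theta)-\lambda(\theta')$, the mean value theorem gives
\[
x\cdot\frac1n\sum_{i\in I_{n,S}}a_{n,i}\{P_{n,i}(\theta)-P_{n,i}(\theta')\}\geq\frac cn\sum_{i\in I_{n,S}}(a_{n,i}\cdot x)^2\geq c|x_S|^2/C_0.
\]
The vector multiplying $x$ vanishes outside $S$, so its norm is at least $c|x_S|/C_0$. Since the loadings are bounded, Condition \ref{c:sep} follows. With nonnegative loadings, no IRF decreases when a coordinate increases, so Condition \ref{c:sep} implies Condition \ref{c:mono}. If $F^{-1}$ is bi-Lipschitz, the bounds hold on all of $\Omega$, and Condition \ref{c:lip} holds with $w_{n,i,S}=a_{n,i}/C_0$.\done

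\subsubsection*{C2. Proof of Proposition \ref{p:ideal}}

The IRFs are uniformly Lipschitz. Fix $S$, and put $x=\theta_S-\theta'_S$, $t=x\cdot(\theta_S+\theta'_S)/2$, and $D_i=P_{n,i}(\theta)-P_{n,i}(\theta')$. The mean value theorem gives $|D_i|\geq c|x\cdot z_{n,i}-t|$ for $i\in I_{n,S}$. As $|x\cdot z_{n,i}-t|\leq C|x|$, the hypothesis yields $n^{-1}\sum_{i\in I_{n,S}}|D_i|\geq m_0|x|$ for a constant $m_0>0$.

The gradients of the IRFs lie in a compact set of continuous functions on $\bar\Omega$. We can therefore split $I_{n,S}$ into $r$ groups, with $r$ independent of $n$, such that gradients in the same group differ everywhere by at most $m_0/2$. Within a group $G$, the $D_i$ differ by at most $m_0|x|/2$, so
\[
\Bigl|\sum_{i\in G}D_i\Bigr|\geq\sum_{i\in G}|D_i|-|G|\,m_0|x|/2.
\]
Let $w_{n,i,S}$ be the unit vector indicating the group of item $i$. Summing over the groups gives Condition \ref{c:lip} with $m=m_0/(2\sqrt r)$.\done

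\subsubsection*{C3. Proof of Proposition \ref{p:nec}}

Let $j\neq k$ belong to the same members of $\cS$. Fix a nonzero smooth $\psi:\R\to[0,1]$ supported in $(1/8,1/4)$, and let $0<\eta<1$. Let $T$ rotate $(\theta_j,\theta_k)$ about $(1/2,1/2)$ through the angle $\eta\psi(\varrho)$, where $\varrho$ is the distance to that center, and let it fix the other coordinates. Then $T$ is a volume-preserving diffeomorphism of $\Omega$. For each $S\in\cS$, the vector $T(\theta)_S$ is a bi-Lipschitz function of $\theta_S$.

Keep the responses and take $T^{-1}(\Theta)$ as the latent vector. The new IRFs are $P_{n,i}^*=P_{n,i}\circ T$. The subtests, the manifest distributions, and Conditions \ref{c:ei}--\ref{c:sep} are preserved, as is Condition \ref{c:lip} with new constants. The Jacobian of $T$ tends uniformly to the identity as $\eta\to0$, which gives the assertion about Condition \ref{c:mono} for small $\eta$.

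Finally, $T$ is not the identity, but it fixes all points near the corners of the cube. So for each reflection $R$ there is $\theta^R\in\Omega$ with $T(R\theta^R)\neq\theta^R$. Take $\Omega_0$ to be the finite set of these points and apply Condition \ref{c:sep}.\done

\subsubsection*{C4. Proof of Proposition \ref{p:lower}}

Fix a nonzero smooth $\psi$ supported in $[0,1]$ with $|\psi'|\leq1/2$. For $a$ on the boundary of $[-1,1]^{n+1}$, let
\[
G_a(t)=t+(n+1)^{-s}\sum_{l=0}^na_l\,\psi\{(n+1)t-l\}.
\]
Each $G_a$ is an increasing bijection of $[0,1]$ with slopes in $[1/2,3/2]$, and it is $s$-smooth with a constant independent of $n$ and $a$. The Borsuk--Ulam theorem states that a continuous map from the $n$-sphere to $\R^n$ takes equal values at some antipodal pair. Hence there is $a$ with $\int_0^1G_a^l\,\md t=\int_0^1G_{-a}^l\,\md t$ for $l=1,\ldots,n$.

Let $P_{n,i}$ be the given affine IRFs, and define locally independent models by
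\[
P^\pm_{n,i}(\theta)=P_{n,i}(G_{\pm a}(\theta_1),\theta_2,\ldots,\theta_d).
\]
They are uniformly $s$-smooth and satisfy Condition \ref{c:lip} with constants $m/2$ and $3M/2$. Each product in \eqref{eq:manifest} is a polynomial of degree at most $n$ in $G_{\pm a}(\theta_1)$, so the manifest distributions agree.

Condition \ref{c:lip} gives $\max_i|P_{n,i}(\theta)-P_{n,i}(\theta')|\geq m|\theta_k-\theta'_k|$ for every $k$. For the identity reflection, the distance between the two models is thus at least $m\sup|G_a-G_{-a}|\geq cn^{-s}$. For any other reflection it is at least $m$, as one sees by letting $\theta\to0$. When $s=1$, the same proof works with $\psi(t)=\frac12(\min\{t,1-t\})_+$, which gives the piecewise affine example.\done

\end{document}
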